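# The exact law of the eigenvalues and signs of a Gaussian Hermitian matrix pencil and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A,B$ be independent $n\times n$ matrices from the Gaussian unitary ensemble (GUE). For every $n$ we compute the joint law of the eigenvalues of the pencil $A+\mu B$ and of the signs attached to its real eigenvalues. It is a Pfaffian point process with an explicit kernel. The number of non-real pairs is distributed as a sum of independent Bernoulli variables, and $A,B$ are simultaneously diagonalizable via congruence (SDC) with probability
$$\prod_{j=0}^{\lfloor n/2\rfloor-1}\Big(2^{1-n}\sum_{r=0}^{j}\binom nr\Big).$$
We also obtain the scaling limit of this process at the real axis and the law of the positive semidefinite interval. When $A$ is a GUE matrix and $B$ is a fixed signature matrix, we compute the joint density for every signature. All results concern complex Hermitian matrices with Gaussian entries.

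**Keywords:** Hermitian matrix pencil; sign characteristic; simultaneous diagonalization via congruence; positive semidefinite interval; Pfaffian point process; pseudo-Hermitian random matrix

**MSC:** 15A22, 15B52, 60B20, 60G55, 90C20

## 1. Introduction

Let $\mathcal H^n$ denote the space of $n\times n$ complex Hermitian matrices, and let $A,B\in\mathcal H^n$. A simple real eigenvalue $\lambda$ of $B^{-1}A$, with eigenvector $x$, carries the *sign* of $x^*Bx$. For a generic pair, the eigenvalues and these signs are a complete set of invariants under congruence [14]. We compute their joint law when $A$ and $B$ are independent GUE matrices, that is, when each has density $\pi^{-n^2/2}e^{-\operatorname{tr}X^2}$. We then apply this law to the set
$$I_\succeq(A,B)=\{\mu\in\mathbb R:\ A+\mu B\succeq0\}$$
and to the complex generalized trust region subproblem (GTRS)
$$\inf_{x\in\mathbb C^n}\{x^*Ax+2\operatorname{Re}a^*x:\ x^*Bx+2\operatorname{Re}b^*x+c\le0\}.\tag{1}$$

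The question comes from two results of Nguyen and Nguyen [18], stated there for real symmetric matrices: i) if $A,B$ are not SDC, then $I_\succeq(A,B)$ has at most one point; ii) if they are SDC and $B$ is nonsingular, then $I_\succeq(A,B)$ is read off from the eigenvalues and the order in which the signs occur. The optimal multipliers of the GTRS lie in this set [16]. To learn how restrictive SDC and definiteness are, and how often each case occurs, one therefore needs the law of the eigenvalues together with their signs.

For Gaussian pencils without symmetry the eigenvalue law is known: see Krishnapur [13] for complex entries, and Edelman, Kostlan and Shub [7] and Forrester and Mays [9] for real entries. These computations use a triangular form. Unitary congruence gives no such form for the part of a Hermitian pencil with real eigenvalues, and much less is known in this case. Integral geometry gives the mean number of real eigenvalues and the probability of definiteness; see [1, 5]. When $B$ is a fixed signature matrix, $B^{-1}A$ is the Gaussian pseudo-Hermitian ensemble. Feinberg and Riser [8] studied its mean spectral density for large $n$. Xiao et al. [24] studied the statistics of its real eigenvalues numerically and through small matrices. We know of no earlier formula for the joint law in either Hermitian model for general $n$.

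In this paper we prove the following results.

1. For two independent GUE matrices, the joint density of the eigenvalues and signs is a Vandermonde product times a Pfaffian times explicit weights (Theorem 1).
2. For a GUE matrix $A$ and a fixed signature matrix $B$, there is a similar formula with a determinant in place of the Pfaffian (Theorem 2).
3. For two independent GUE matrices, the number of real eigenvalues is distributed as $n\bmod2$ plus twice a sum of independent Bernoulli variables. This gives the SDC probability and a central limit theorem (Theorem 3).
4. For two independent GUE matrices, all correlation functions are Pfaffians, and they have an explicit limit at the real axis (Theorems 4 and 5). In the limit, real eigenvalues of equal sign repel quadratically and those of opposite sign repel linearly.

Several tools are borrowed. We deflate non-real eigenvalues in the manner of [7]. For definite pencils we meet a matrix integral of Kontsevich's type and treat it as in [12]. The main difficulty lies with pencils that are SDC but not definite. There we use jump relations of the kind found by Harish-Chandra for orbital integrals [20, 23], together with Nelson's method of analytic vectors [17]; we prove the versions needed. Formulas of a related shape are known for orbital integrals of heat kernels [3, 15]. The passage from the density to the correlation functions follows [4, 6, 19].

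## 2. Computing the law of the eigenvalues and signs

We treat separately the pairs that are SDC and those that are not. We first fix coordinates.

Put $G=A+iB$. Its entries are independent standard complex Gaussians, so its law is $\mathbb P_n=\pi^{-n^2}e^{-\|G\|^2}dG$, where $\|\cdot\|$ is the Frobenius norm. For invertible $G$ put $C=(G^*)^{-1}G$. The equation $Ax=\lambda Bx$ becomes $Cx=\zeta x$, where
$$\lambda=\cot v,\qquad \zeta=e^{2iv}.$$
We call $v$ an *eigenangle*. Since $C^*GC=G$, the root subspaces of $C$ for $\zeta,\zeta'$ are orthogonal for the form $y^*Gx$ unless $\zeta\bar\zeta'=1$.

Call $G$ *regular* if $C$ has $n$ distinct eigenvalues. This holds almost surely. A regular $G$ has eigenvalues of two kinds.

- If $|\zeta|=1$, the eigenvector satisfies $x^*Gx\ne0$. Its *phase* is $\theta=\arg x^*Gx\in\mathbb T=\mathbb R/2\pi\mathbb Z$. Then $\lambda=\cot\theta$, and the sign of $\lambda$ in the sense of Section 1 is $\operatorname{sgn}\sin\theta$.
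- The other eigenvalues form pairs $\zeta,1/\bar\zeta$, whose eigenvectors satisfy $x^*Gx=0$. We record such a pair by its eigenangle $\omega=\phi+i\tau$ in $\mathbb S=(\mathbb R/\pi\mathbb Z)+i(0,\infty)$.

The *signed spectrum* is $\Xi=\{\theta_1,\dots,\theta_m;\omega_1,\dots,\omega_k\}$, with $m+2k=n$. It is invariant under congruence, and $A,B$ are SDC exactly when $k=0$. In a basis of eigenvectors one sees that, for every real $t$,
$$A\cos t+B\sin t\ \text{ is congruent to }\ \operatorname{diag}\big(\cos(\theta_1-t),\dots,\cos(\theta_m-t),I_k,-I_k\big).\tag{2}$$
We say that $\Xi$ has density $\rho$ under a measure if every measurable $h(\Xi)\ge0$ has integral
$$\sum_{m+2k=n}\frac1{m!\,k!}\int_{\mathbb T^m\times\mathbb S^k}h\,\rho\,d\theta\,d\omega,\qquad d\omega=d\phi\,d\tau.$$

We need three classical formulas. Write $F_n=\prod_{j=0}^{n-1}j!$ and $v_n=(2\pi)^{n(n-1)/2}/(n!F_n)$. Let $dU$ be the Haar probability measure on the unitary group.

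**Lemma 1** (Weyl; Harish-Chandra and Itzykson–Zuber [10, 11]; Schur [21]).

(i) *For $X=U\operatorname{diag}(x)U^*$, $x\in\mathbb R^n$, the Euclidean measure on $\mathcal H^n$ is $v_n\prod_{j<r}(x_r-x_j)^2\,dx\,dU$.*

(ii) *For real diagonal matrices $a,b$, each with distinct entries,*
$$\int e^{\operatorname{tr}aUbU^*}dU=F_n\,\frac{\det[e^{a_jb_r}]}{\prod_{j<r}(a_r-a_j)(b_r-b_j)}.$$

(iii) *For an even number of variables,* $\operatorname{Pf}\big[\frac{y_j-y_r}{y_j+y_r}\big]=\prod_{j<r}\frac{y_j-y_r}{y_j+y_r}$.

For $s\ge0$ let $\gamma_s=\frac12\Gamma(\frac{s+1}2)$. Let $t_1,t_2,\dots$ be independent variables such that $e^{t_j}$ has density $\gamma_s^{-1}x^se^{-x^2}$ on $(0,\infty)$. Then $t_2-t_1$ has density
$$w_s(u)=\frac{\Gamma(s+1)}{2\gamma_s^2}\,(2\cosh u)^{-s-1}.$$
Define
$$\Delta(\theta)=\prod_{j<r}2\sin(\theta_r-\theta_j),\qquad T_s(\theta)=\mathbb E\prod_{j<r}\tan\frac{\theta_r-\theta_j+i(t_r-t_j)}2,$$
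$$\kappa_s(x)=\int_{\mathbb R}\tan\frac{x+iu}2\,w_s(u)\,du=\int_{\mathbb R}\frac{\sin x}{\cosh u+\cos x}\,w_s(u)\,du.$$

**Lemma 2.** (i) *For $\theta\in\mathbb T^m$ with $\Delta(\theta)\neq0$,*
$$T_s(\theta)=\operatorname{Pf}\big[(-1)^m\kappa_s(\theta_r-\theta_j)\big]_{j,r=1}^m.$$
*For odd $m$, the matrix is bordered skew-symmetrically by a last column of ones.*

(ii) *The function $\kappa_s$ is analytic on $\mathbb T\setminus\{\pi\}$, and $|\kappa_s|\le2\pi w_s(0)$. The restrictions of $\kappa_s(\pi-2\delta)$ to small $\delta>0$ and $\delta<0$ extend to analytic functions $\kappa_+,\kappa_-$ near $0$, and*
$$\kappa_+(\delta)-\kappa_-(\delta)=4\pi w_s(2i\delta).$$

*Proof.* (i) Apply Lemma 1(iii) to $y_j=e^{t_j-i\theta_j}$, adding $y_{m+1}=0$ if $m$ is odd. For $j,r\le m$, the quotient $(y_j-y_r)/(y_j+y_r)$ is $i$ times the tangent in $T_s$. The powers of $i$ cancel for even $m$ and leave $(-1)^{(m-1)/2}$ for odd $m$. Each term of the Pfaffian is a product of independent factors, so the expectation can be taken entry by entry.

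(ii) The bound follows from $\int_{\mathbb R}\sin x\,(\cosh u+\cos x)^{-1}du=2x$ for $|x|<\pi$. The function $w_s$ is holomorphic for $|\operatorname{Im}u|<\pi/2$. At $x=\pi-2\delta$ the tangent equals $\cot(\delta-iu/2)$, which has a pole at $u=-2i\delta$ with residue $2i$. Moving the contour slightly up gives $\kappa_+$, and moving it slightly down gives $\kappa_-$. The residue theorem gives their difference. ∎

For the induction we use the finite measures $\mathbb P_{n,s}=|\det G|^{s-n}\,\mathbb P_n$, with $s\ge n$ real. The GUE pencil is the case $s=n$. Put $c_{n,s}=(\gamma_s/\pi)^n/F_n$ and
$$\Pi(\theta,\omega)=\prod_r2\sinh2\tau_r\ \prod_{j,r}|2\sin(\omega_r-\theta_j)|^2\ \prod_{j<r}|2\sin(\omega_r-\omega_j)|^2\,|2\sin(\omega_r-\bar\omega_j)|^2.$$

**Theorem 1.** *For all $n$ and all real $s\ge n$, the signed spectrum has under $\mathbb P_{n,s}$ the density*
$$\rho(\theta,\omega)=c_{n,s}\,\Delta(\theta)\,T_s(\theta)\,\Pi(\theta,\omega)\prod_{r=1}^k8\pi w_s(2\tau_r).\tag{3}$$

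The proof occupies Lemmas 3–7. We begin with the pairs that are not SDC.

**Lemma 3.** *Let $n\ge2$. If Theorem 1 holds for order $n-2$, then (3) holds for order $n$ whenever $k\ge1$.*

*Proof.* The non-real pairs correspond to the zeros of $(G-\zeta G^*)x$ with $|\zeta|<1$ and $[x]\in\mathbb{CP}^{n-1}$. We count them by the Kac–Rice formula [2, Ch. 6]. The expected sum of a weight over the zeros is the integral of two factors: the density of the field at $0$, and the conditional expectation of the weight times the absolute Jacobian. Here the field is a surjective real linear function of $G$. The formula is thus a case of the coarea formula and holds for every nonnegative measurable weight.

By unitary invariance we take $x=e_1$ and multiply by $\operatorname{vol}\mathbb{CP}^{n-1}=\pi^{n-1}/(n-1)!$. The components of the field are $G_{j1}-\zeta\bar G_{1j}$, so its density at $0$ is
$$\pi^{-n}(1-|\zeta|^2)^{-1}(1+|\zeta|^2)^{-(n-1)}.$$
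Conditionally on its vanishing,
$$G=\begin{pmatrix}0&u^*\\ \zeta u&G_1\end{pmatrix},$$
where $u\in\mathbb C^{n-1}$ is complex Gaussian with covariance $(1+|\zeta|^2)^{-1}I$, and $G_1$ is independent of $u$ with law $\mathbb P_{n-1}$.

Let $G'$ be the compression of $G_1$ to $u^\perp$. In an orthonormal basis chosen from $u$, it has law $\mathbb P_{n-2}$ and is independent of $u$. We have
$$\det(G-zG^*)=-(\zeta-z)(1-z\bar\zeta)\,|u|^2\det(G'-zG'^*).\tag{4}$$
An eigenvector for a unimodular $z$ has the form $y=(y_1,y')$, where $y'\perp u$ is an eigenvector of the pencil of $G'$, and $y^*Gy=y'^*G'y'$. Hence $\Xi(G)=\Xi(G')\cup\{\omega\}$, signs included, where $\zeta=e^{2i\omega}$.

The field is holomorphic in $(\zeta,x_2,\dots,x_n)$, so its real Jacobian is
$$\left|\det\begin{pmatrix}0&(1-|\zeta|^2)u^*\\-u&G_1-\zeta G_1^*\end{pmatrix}\right|^2=(1-|\zeta|^2)^2\,|u|^4\,|\det(G'-\zeta G'^*)|^2.$$
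By (4), $|\det G|=|\zeta|\,|u|^2\,|\det G'|$. We also have
$$\mathbb E|u|^{2(s-n+2)}=\frac{\Gamma(s+1)}{(n-2)!}\,(1+|\zeta|^2)^{-(s-n+2)},$$
$$|\det(G'-\zeta G'^*)|^2=|\det G'|^2\,|\zeta|^{n-2}\prod_v|2\sin(\omega-v)|^2,$$
where $v$ runs over the $n-2$ eigenangles of $G'$. Finally $|\zeta|=e^{-2\tau}$ and $d^2\zeta=4|\zeta|^2d\omega$.

Multiplying these factors shows that a marked point $\omega$ and the matrix $G'$ are distributed according to
$$\frac{4\Gamma(s+1)}{\pi\,(n-1)!\,(n-2)!}\ \frac{2\sinh2\tau}{(2\cosh2\tau)^{s+1}}\prod_v|2\sin(\omega-v)|^2\ d\omega\ d\mathbb P_{n-2,s}(G').$$
The factor in front of the product equals $(c_{n,s}/c_{n-2,s})\cdot8\pi w_s(2\tau)\cdot2\sinh2\tau$. This gives (3). ∎

Now let $A,B$ be SDC. We first treat the pencils for which $A\succ0$ and $B$ is small relative to $A$.

**Lemma 4.** *Formula (3) holds for $k=0$ and $\theta$ in a neighbourhood of $0\in\mathbb T^n$.*

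*Proof.* By (2), $A\succ0$ exactly when $k=0$ and all $|\theta_j|<\pi/2$. Write $B=A^{1/2}YA^{1/2}$, so that $dB=(\det A)^n\,dY$. The eigenvalues of $Y$ are the $\tan\theta_j$.

Apply Lemma 1(i) to $Y$, and absorb its unitary factor by conjugating $A$. Then substitute $A_{jr}=(\cos\theta_j\cos\theta_r)^{1/2}P_{jr}$. We get $|\det G|=\det P$ and $\|G\|^2=\sum_{j,r}\cos(\theta_j-\theta_r)|P_{jr}|^2$. All powers of $\cos\theta_j$ cancel, and
$$\rho(\theta)=n!\,v_n\,\pi^{-n^2}2^{-n(n-1)}\Delta(\theta)^2K(\theta),\tag{5}$$
where
$$K(\theta)=\int_{P\succ0}(\det P)^s\exp\Big(-\sum_{j,r}\cos(\theta_j-\theta_r)|P_{jr}|^2\Big)dP.$$

Both $K$ and $T_s$ are holomorphic near $0\in\mathbb C^n$. Take $\theta$ purely imaginary, so that $Z=\operatorname{diag}(z_j)$ with $z_j=e^{i\theta_j}$ is positive definite. The substitution $P=Z^{1/2}MZ^{1/2}$ and Lemma 1(i), (ii) give
$$K=(\det Z)^{s+n}\int_{M\succ0}(\det M)^se^{-\operatorname{tr}Z^2M^2}dM
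=\frac{(2\pi)^{n(n-1)/2}(\det Z)^{s+n}}{\prod_{j<r}(z_r^2-z_j^2)}\int_{\mathbb R_+^n}\prod_{j<r}\frac{x_j-x_r}{x_j+x_r}\prod_jx_j^se^{-z_j^2x_j^2}\,dx.$$
Putting $x_j=e^{t_j}/z_j$, we obtain $\Delta K=(2\pi)^{n(n-1)/2}\gamma_s^n\,T_s$. By the identity theorem this also holds for real $\theta$ near $0$. Inserting it in (5) gives $\rho=c_{n,s}\Delta T_s$. ∎

To reach the other sign patterns we must cross the set $\{\Delta=0\}\subset\mathbb T^n$. It consists of the *coincidence walls* $\theta_j=\theta_r$ and the *antipodal walls* $\theta_j=\theta_r+\pi$. A wall point is *generic* if it lies on one wall only. At an antipodal wall, two eigenvalues of opposite sign meet and can leave the real axis. We compare the densities on the two sides with the density for $k=1$, which Lemma 3 supplies.

Let $d^\times G=|\det G|^{-2n}dG$ be the Haar measure of $GL_n=GL_n(\mathbb C)$. For $g\in L^1(d^\times G)$, let $\rho_g$ be the density of $\Xi$ under $g\,d^\times G$. It exists because $\Xi$ is a submersion on the regular set: in a basis of eigenvectors, each block can be varied separately. For $k=0$ put
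$$U_g=\rho_g/\Delta.$$
Near a generic point of the wall $\theta_2=\theta_1+\pi$ we use the coordinates
$$\theta_1=\phi+\delta,\qquad\theta_2=\phi+\pi-\delta,\qquad\theta'=(\theta_3,\dots,\theta_n),\qquad\eta=(\phi,\theta').$$
Then $\Delta=\delta\,\Delta_0(\delta^2,\eta)$, with $\Delta_0$ analytic and nonzero. For $k=1$ and small $\tau>0$ put
$$V_g(\tau,\eta)=\frac{\rho_g(\theta',\phi+i\tau)}{2\tau\,\Delta_0(-\tau^2,\eta)}.$$
The Laplacian of $\mathbb T^n$ is $\nabla^2=\frac12\partial_\delta^2+\frac12\partial_\phi^2+\sum_{j\ge3}\partial_{\theta_j}^2$. Let $\widetilde\nabla^2$ be obtained from it by setting $\delta=i\tau$.

For the matrix units $E_{ab}$, let $R_{ab}g(G)$ be the Wirtinger derivative $\partial/\partial t$ of $g(Ge^{tE_{ab}})$ at $t=0$. Put
$$\mathcal L=-4\sum_{a,b}R_{ab}R_{ba}-\tfrac13n(n^2-1).$$

**Lemma 5.** *For $g\in C_c^\infty(GL_n)$ we have, in the sense of distributions, $U_{\mathcal Lg}=\nabla^2U_g$ on $\{\Delta\ne0\}$ and $V_{\mathcal Lg}=\widetilde\nabla^2V_g$ for $\tau>0$.*

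*Proof.* The $R_{ab}$ annihilate $(G^*)^{-1}$. Hence $\sum R_{ab}R_{ba}$ acts on holomorphic functions of $C$ as the Casimir operator of $GL_n$. On a local function $\varphi$ of the eigenvalues, that operator is
$$\Delta^{-1}\sum_j(\zeta_j\partial_{\zeta_j})^2(\Delta\varphi)-\tfrac1{12}n(n^2-1)\varphi,$$
where $\Delta$ is evaluated at the eigenangles. This is the classical formula for its radial part, which follows from Weyl's character formula.

The real coordinates $\theta_j,\phi,\tau$ are locally holomorphic functions of $C$. By the chain rule the formula therefore holds for all smooth $\varphi$. Thus $\mathcal L$ acts on $\varphi(\Xi(G))$ as $\Delta^{-1}\nabla^2\Delta$ when $k=0$, and as $\Delta^{-1}\widetilde\nabla^2\Delta$ when $k=1$. The operator $\mathcal L$ equals its transpose with respect to $d^\times G$. Integration by parts against $\varphi(\Xi(G))$, with $\varphi$ compactly supported in the regular part, proves the lemma. ∎

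**Lemma 6.** *A generic point of an antipodal wall has a neighbourhood in which the following holds for every $g\in C_c^\infty(GL_n)$. The function $U_g$ is smooth up to the wall from each side, $V_g$ is smooth up to $\tau=0$, and*
$$U_g(0+,\eta)-U_g(0-,\eta)=V_g(0,\eta),\qquad\partial_\delta U_g(0+,\eta)=\partial_\delta U_g(0-,\eta).$$

*Proof.* Let $\eta^0$ be the wall point. Consider the open set of those $G$ for which $C$ has two eigenvalues near $e^{2i\phi^0}$ and one near each $e^{2i\theta_j^0}$, $j\ge3$. Such a $G$ is congruent to $G_0\oplus\operatorname{diag}(e^{i\theta'})$ with $G_0$ of order two. Define $\phi$ near $\phi^0$ by requiring that the first two eigenvalues have product $e^{4i\phi}$. The Hermitian part of $e^{-i\phi}G_0$ is nonsingular, since $-e^{2i\phi}$ is not one of these two eigenvalues.

Let $\mathcal O$ be the subset on which this Hermitian part is indefinite and $\theta'$ is near $\theta'^0$. It is open and closed in the set just described. It contains all matrices that contribute to $U_g$ and $V_g$ near the wall point. After multiplying $g$ by $1_{\mathcal O}$ and by a smooth cutoff in the characteristic polynomial of $C$, we may assume $g\in C_c^\infty(\mathcal O)$.

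Normalize the Hermitian part to $\sigma=\operatorname{diag}(1,-1)$, so that $G_0=e^{i\phi}(\sigma+iH)$ with $H$ Hermitian. The choice of $\phi$ means that $\operatorname{tr}\sigma H=0$. Therefore
$$H=\begin{pmatrix}x&y\\\bar y&x\end{pmatrix},\qquad x\in\mathbb R,\ y\in\mathbb C.$$
If $x^2-|y|^2=\tan^2\delta>0$, with $\delta$ of the sign of $x$, the phases of $G_0$ are $\phi+\delta$ and $\phi+\pi-\delta$. If $x^2-|y|^2=-\tanh^2\tau<0$, then $G_0$ has the eigenangle $\phi+i\tau$.

The map $(X,x,y,\eta)\mapsto X^*\big(G_0\oplus\operatorname{diag}(e^{i\theta'})\big)X$ is a submersion whose image contains $\mathcal O$. It suffices to check the differential at $X=I$:

- The off-diagonal blocks are reached by solving Sylvester equations with disjoint spectra.
- The scalar blocks are reached by scaling and by varying $\theta'$.
- In the block $G_0$, varying $\phi$ adjusts $\arg\det G_0$, a congruence then adjusts the Hermitian part of $e^{-i\phi}G_0$, and what remains is a variation of $(x,y)$.

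By a partition of unity, $g\,d^\times G$ is the image under this map of a smooth compactly supported density. Integrate that density over $X$ and average it over $\arg y$. The result is a smooth compactly supported function $b(x,|y|^2,\eta)$. Changing variables from $|y|^2$ to $\delta$ or $\tau$, and using $d\theta_1d\theta_2=2\,d\delta\,d\phi$, we find
$$U_g=a(\delta^2,\eta)\int_{\tan\delta}^{\pm\infty}b(x,x^2-\tan^2\delta,\eta)\,dx\quad(\pm\delta>0),$$
$$V_g=a(-\tau^2,\eta)\int_{-\infty}^{\infty}b(x,x^2+\tanh^2\tau,\eta)\,dx,$$
where $a(\delta^2,\eta)=\pi\tan\delta\,\sec^2\delta/\Delta$ is analytic. All the assertions follow from these formulas. In particular, both normal derivatives equal $-a(0,\eta)\,b(0,0,\eta)$. ∎

We apply this to $f(G)=\pi^{-n^2}|\det G|^{s+n}e^{-\|G\|^2}$, for which $f\,d^\times G=\mathbb P_{n,s}$.

**Lemma 7.** *Let $s>n\ge2$, and suppose Theorem 1 holds for order $n-2$. Then $E=U_f-c_{n,s}T_s$ agrees almost everywhere with a real analytic function near every point with $\Delta\ne0$, and near every generic point of an antipodal wall.*

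*Proof.* We give the argument in a small neighbourhood $N$ of a wall point. At a point with $\Delta\ne0$ it is the same, without boundary terms. The letter $M$ denotes constants independent of $j$ and $r$.

*Step 1: bounds on derivatives.* A product of $r$ operators $R_{ab}$ applied to $f$ equals $\partial_{t_1}\cdots\partial_{t_r}$, at $t=0$, of
$$\pi^{-n^2}|\det G|^{s+n}(\det h)^{(s+n)/2}e^{-\operatorname{tr}GhG^*},\qquad h=e^{t_1E_{a_1b_1}}\cdots e^{t_rE_{a_rb_r}}.$$
When all $|t_j|\le1/(5r)$, the operator norm of $h-I$ is less than $1/4$. Cauchy's estimate bounds the derivative by $M(5r)^r|\det G|^{s+n}e^{-3\|G\|^2/4}$. Put $f_*=|\det G|^{2n}e^{-\|G\|^2/2}$. Then
$$|\mathcal L^jf|\le M^{j+1}(2j)!\ |\det G|^{s-n}e^{-\|G\|^2/4}\,f_*.\tag{6}$$
Since $s>n$, the factor $|\det G|^{s-n}e^{-\|G\|^2/4}$ is bounded and tends to $0$ as $G$ leaves the compact subsets of $GL_n$.

Choose cutoffs $\chi_R=\chi\big((\|G\|^2+\|G^{-1}\|^2)/R\big)$, where $0\le\chi\in C_c^\infty(\mathbb R)$ equals $1$ near $0$. Their first and second derivatives under the $R_{ab}$ are bounded uniformly in $R$. For $g=\mathcal L^jf$ it follows that
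$$\frac{\chi_Rg-g}{f_*}\to0,\qquad\frac{\mathcal L(\chi_Rg)-\mathcal Lg}{f_*}\to0\qquad\text{uniformly as }R\to\infty.\tag{7}$$
In particular, Lemma 5 holds for these $g$.

*Step 2: the jump of $T_s$.* By Lemma 3, formula (3) holds for $k=1$. Hence $V_f(\tau,\eta)=W(i\tau,\eta)$, where
$$W(\delta,\eta)=(-1)^n\,4\pi\,c_{n,s}\,w_s(2i\delta)\,T_s(\theta')$$
is analytic and even in $\delta$. Lemma 5 gives $V_{\mathcal L^jf}(0,\eta)=(\nabla^{2j}W)(0,\eta)$. Similarly $V_{f_*}$ is bounded near the wall, because $f_*\,d^\times G$ is a multiple of $\mathbb P_{n,n}$ after rescaling $G$.

In the Pfaffian of Lemma 2(i), the coefficient of the entry $(1,2)$ is $T_s(\theta')$. By Lemma 2(ii), $c_{n,s}T_s$ extends analytically from each side of the wall, and the extension from $\delta>0$ minus the extension from $\delta<0$ equals $W$.

*Step 3: Green's formula.* Let $g\in C_c^\infty(GL_n)$. Let $\varphi\in C_c^1(N)$ be smooth up to the wall from each side. Lemmas 5 and 6 give
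$$\int_N\big(U_g\nabla^2\varphi-U_{\mathcal Lg}\,\varphi\big)\,d\delta\,d\eta=-\frac12\int V_g(0,\eta)\,\partial_\delta\varphi(0,\eta)\,d\eta.\tag{8}$$

Take first $\varphi=\delta|\delta|\varphi_0$ with $0\le\varphi_0\in C_c^\infty(N)$. The right side vanishes, and $\nabla^2\varphi=\varphi_0\operatorname{sgn}\delta+O(|\delta|)$. If $g\ge0$, then $U_g\operatorname{sgn}\delta$ has constant sign. Moreover $\int_N|\delta\,U_g|\le M\|g\|_1$ for every integrable $g$. Therefore
$$\int_N\varphi_0|U_g|\le M(\|g\|_1+\|\mathcal Lg\|_1)\qquad(g\ge0).$$
For $g=\chi_Rf_*$ the right side stays bounded. Fatou's lemma shows that $U_{f_*}$ is locally integrable across the wall.

An inequality $|g|\le\epsilon f_*$ implies $|U_g|\le\epsilon|U_{f_*}|$ and $|V_g|\le\epsilon|V_{f_*}|$ almost everywhere. So (7) lets us pass to the limit in (8): the $U$-terms converge locally in $L^1$, and the $V$-terms converge uniformly up to the wall. Thus (8) holds for $g=\mathcal L^jf$, with boundary value $(\nabla^{2j}W)(0,\eta)$.

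*Step 4: analyticity.* Let $T^{(j)}$ be $c_{n,s}\nabla^{2j}T_s$, computed separately on each side of the wall. By Step 2 its jump is $(\nabla^{2j}W)(0,\eta)$. Its normal derivative has no jump, since $W$ is even in $\delta$. So $T^{(j)},T^{(j+1)}$ satisfy the same identity (8) as $U_{\mathcal L^jf},U_{\mathcal L^{j+1}f}$. Subtracting, we get
$$\nabla^{2j}E=U_{\mathcal L^jf}-T^{(j)}$$
as distributions on all of $N$.

After shrinking $N$, (6) and Cauchy's estimate for the two extensions of $T_s$ give $\|\nabla^{2j}E\|_{L^1(N)}\le M^{j+1}(2j)!$. The series
$$\sum_{j\ge0}\frac{(-1)^jt^{2j}}{(2j)!}\,\nabla^{2j}E$$
therefore converges in $L^1(N)$, uniformly for small $|t|$. Its sum is harmonic in $(t,\theta)$ as a distribution, hence real analytic. Its value at $t=0$ is $E$. ∎

*Proof of Theorem 1.* The case $n=0$ is trivial. For $n=1$ the density is $\mathbb E|G|^{s-1}/2\pi=c_{1,s}$. Let $n\ge2$ and assume the theorem for $n-2$. Lemma 3 settles $k\ge1$.

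Let $k=0$ and $s>n$. By Lemmas 4 and 7, $E$ vanishes on some component of $\{\Delta\ne0\}$. Any two components are joined by a chain in which neighbours share a generic wall point. Vanishing passes across an antipodal wall by Lemma 7. It passes across a coincidence wall because $E$ is antisymmetric in the $\theta_j$. Hence $E=0$.

Finally let $s\downarrow n$. The measures converge in total variation, and the right side of (3) converges pointwise. ∎

We now fix the matrix $B$. Let
$$\Sigma=\operatorname{diag}(I_{n_+},-I_{n_-}),\qquad d=n_+-n_-\ge0.$$
If $\Sigma A$ has $k$ eigenvalues $z_j$ in the upper half-plane, then by (2) it has $n_+-k$ real eigenvalues $x_j$ of sign $+$ and $n_--k$ real eigenvalues $y_r$ of sign $-$. Put $e(t)=\operatorname{sgn}(t)\,e^{t^2}\operatorname{erfc}|t|$.

**Theorem 2.** *Let $A$ be a GUE matrix. With respect to $dx\,dy\,d^2z/\big((n_+-k)!\,(n_--k)!\,k!\big)$, the signed eigenvalues of $\Sigma A$ have the density*
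$$\frac{2^{(d^2-n)/2}\,4^k}{\pi^{n_+/2}F_{n_+}F_{n_-}}\ \prod_{j<r}|\lambda_j-\lambda_r|\ e^{-\sum_j|\lambda_j|^2}\ |\det\mathsf M|.$$
*Here $\lambda_1,\dots,\lambda_n$ lists all the $x_j,y_j,z_j,\bar z_j$, and $\mathsf M$ is the square matrix of order $n_+-k$ whose $j$-th row is*
$$\big(e(x_j-y_1),\dots,e(x_j-y_{n_--k}),\,1,\,x_j,\dots,x_j^{d-1}\big).$$

*Proof.* Weight the law of two independent GUE matrices by $|\det B|^\nu$, and restrict it to the event that $B$ has inertia $(n_+,n_-)$. Put $L=\sqrt{\nu/2}$ and let $\nu\to\infty$. The density $\gamma_\nu^{-1}b^\nu e^{-b^2}$ is asymptotically normal with mean $L$ and variance $1/4$. By Lemma 1(i), the total mass of our measure satisfies
$$Z_\nu\sim\pi^{-n/2}\,2^{\,n(n-1)/2-n_+(n_+-1)-n_-(n_--1)}\,\gamma_\nu^n\,(2L)^{2n_+n_-}\,F_{n_+}F_{n_-}/F_n.$$
After normalization, $B/L$ tends in law to a random unitary conjugate of $\Sigma$, independent of $A$. So the signed eigenvalues of $LB^{-1}A$ tend in law to those of $\Sigma A$, which are almost surely distinct.

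We have $|\det B|=|\det G|\prod_v|\sin v|$, the product being over all eigenangles. The density of our measure is therefore (3) with $s=n+\nu$, multiplied by $\prod_v|\sin v|^\nu$. Substitute $\cot v_j=\lambda_j/L$. Locally uniformly on the set of distinct eigenvalues:

- The Jacobian is asymptotic to $L^{-n}$, and $\gamma_s\sim L^n\gamma_\nu$.
- $|\Delta|\,\Pi\sim(2/L)^{n(n-1)/2}\prod_{j<r}|\lambda_j-\lambda_r|$.
- $\prod_v|\sin v|^\nu\to e^{-\sum_j\lambda_j^2}$ and $8\pi w_s(2\tau_j)\sim4\sqrt\pi\,(2L)\,e^{-4(\operatorname{Im}z_j)^2}$.

The variables $L(t_j-\log L)$ tend, with all moments, to independent $N(0,1/4)$ variables. For $0<|\operatorname{Re}v|\le\pi/4$ we have $|\tan v|\le M|v|$ and $|\cot v|\le M/|\operatorname{Re}v|$. We may therefore pass to the limit in the definition of $T_s$:
$$(2L)^{-(m-d^2)/2}\,T_s\ \longrightarrow\ \pm\,\mathbb E\,\frac{\prod_{j<r}(X_r-X_j)\prod_{j<r}(Y_r-Y_j)}{\prod_{j,r}(X_j-Y_r)}.$$
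Here $X_j,Y_r$ have real parts $x_j,y_r$ and independent $N(0,1/4)$ imaginary parts.

By the Cauchy–Vandermonde identity, the fraction equals $\pm\det\big[(X_j-Y_r)^{-1}\,\big|\,1,X_j,\dots,X_j^{d-1}\big]$. Its expectation can be taken entry by entry. We have $\mathbb E(X_j-Y_r)^{-1}=\sqrt\pi\,e(x_j-y_r)$, and $\mathbb EX_j^r$ is a monic polynomial of degree $r$ in $x_j$. So the limit is $\pm\pi^{(n_--k)/2}\det\mathsf M$.

Multiply all these factors and divide by $Z_\nu$. The powers of $L$ cancel because $n^2-d^2=4n_+n_-$, and the stated density remains. ∎

## 3. Applications to the SDC probability, the correlations and the GTRS

In this section $A,B$ are independent GUE matrices. We write $w=w_n$ and $\varepsilon=(-1)^n\kappa_n$. Let $\Lambda$ be the set of positive integers among $n-1,n-3,\dots$. For $l\in\Lambda$, and a variable $u$ with density $w$, put
$$h_l=\mathbb Ee^{lu}=\frac{\Gamma(\frac{n+1+l}2)\,\Gamma(\frac{n+1-l}2)}{\Gamma(\frac{n+1}2)^2},\qquad p_l=\frac{\mathbb Ee^{-l|u|}}{h_l}.$$
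Write $l=n-1-2j$. Under the density $e^{lu}w(u)/h_l$, the variable $e^u/(2\cosh u)$ has the law $\mathrm{Beta}(n-j,j+1)$, and $p_l$ is twice the probability that it is below $1/2$. Hence
$$p_l=2^{1-n}\sum_{r=0}^j\binom nr=\mathbb P(|W_n|>l),\tag{9}$$
where $W_n$ is a sum of $n$ independent uniform signs.

We need a generating function. Work in the exterior algebra with generators $\xi_q$, $q=1-n,3-n,\dots,n-1$, and with one more generator $\xi_*$ if $n$ is odd. For even $n$ set $\xi_*=0$. Let $[\,\cdot\,]$ denote the coefficient of top degree, and put $\psi(x)=\sum_qe^{iqx}\xi_q$. For bounded measurable functions $\alpha$ on $\mathbb T$ and $\beta$ on $\mathbb S$, define
$$\begin{aligned}Q(\alpha,\beta)={}&\frac12\iint\alpha(\theta)\alpha(\theta')\,\varepsilon(\theta'-\theta)\,\psi(\theta)\psi(\theta')\,d\theta\,d\theta'\\&+8\pi i\int\beta(\omega)\,w(2\tau)\,\psi(\omega)\psi(\bar\omega)\,d\omega+\int\alpha(\theta)\,\psi(\theta)\,\xi_*\,d\theta.\end{aligned}$$
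The integrals converge absolutely. The number $[e^{Q}]$ is the Pfaffian of the coefficient matrix of $Q$, which has order $2\lceil n/2\rceil$.

**Lemma 8.** *We have*
$$\mathcal G(\alpha,\beta):=\mathbb E\prod_j\alpha(\theta_j)\prod_r\beta(\omega_r)=\frac{[e^{Q(\alpha,\beta)}]}{[e^{Q(1,1)}]}.$$
*For constant $\alpha,\beta$,*
$$Q(\alpha,\beta)=4\pi^2i\sum_{l\in\Lambda}h_l\big(\alpha^2p_l+\beta(1-p_l)\big)\,\xi_{-l}\xi_l+2\pi\alpha\,\xi_0\xi_*,\tag{10}$$
*where the last term is absent for even $n$.*

*Proof.* By the Vandermonde formula, $\psi(v_1)\cdots\psi(v_n)=i^{n(n-1)/2}\Delta(v)\,\xi_{1-n}\cdots\xi_{n-1}$. Also
$$\Delta(\theta)\,\Pi(\theta,\omega)=i^k\,\Delta(\theta_1,\dots,\theta_m,\omega_1,\bar\omega_1,\dots,\omega_k,\bar\omega_k).$$
Insert these in (3) and expand the Pfaffian of Lemma 2(i). By antisymmetry all its terms have the same integral. Summing over $k$ gives a constant multiple of $[e^{Q(\alpha,\beta)}]$, and $\mathcal G(1,1)=1$ fixes the constant.

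For (10), use the expansion
$$\frac{\sin x}{\cosh u+\cos x}=2\sum_{l\ge1}(-1)^{l-1}e^{-l|u|}\sin lx.$$
It gives $\int_{\mathbb T}\varepsilon(x)e^{ilx}dx=2\pi i\,p_lh_l$ for $l\in\Lambda$. In the second integral of $Q$, the coefficient of $\xi_{-l}\xi_l$ is $4\pi^2i\beta\,\mathbb E\sinh(l|u|)=4\pi^2i\beta\,h_l(1-p_l)$. In both integrals, the terms $\xi_q\xi_{q'}$ with $q+q'\neq0$ integrate to zero. ∎

Formula (10) also gives an independent check on the constants in (3). It shows that the right side of (3), for $s=n$, has total mass $c_{n,n}(2\pi)^{n\bmod2}\prod_{l\in\Lambda}4\pi^2h_l$, which equals $1$.

**Theorem 3.** *Let $N_n$ be the number of real eigenvalues of a pencil of two independent GUE matrices of order $n$.*

(i) *$N_n$ has the law of $(n\bmod2)+2\sum_{l\in\Lambda}b_l$, where the $b_l$ are independent Bernoulli variables with $\mathbb P(b_l=1)=p_l$.*

(ii) *We have*
$$\mathbb P(A,B\text{ are SDC})=\prod_{j=0}^{\lfloor n/2\rfloor-1}\Big(2^{1-n}\sum_{r=0}^j\binom nr\Big)=\Big(\frac e4\Big)^{n^2/4+O(n\log n)}.$$

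(iii) *As $n\to\infty$,*
$$\mathbb EN_n\sim\sqrt{2n/\pi},\qquad\frac{\operatorname{Var}N_n}{\mathbb EN_n}\to2(\sqrt2-1),$$
*and $(N_n-\mathbb EN_n)/\sqrt{\operatorname{Var}N_n}$ tends in law to a standard normal variable.*

*Proof.* By Lemma 8, $\mathbb E\alpha^{N_n}=\alpha^{n\bmod2}\prod_l(1-p_l+p_l\alpha^2)$. This is (i).

The pair is SDC when $N_n=n$, so (9) gives the product in (ii). Each sum in it lies between $\binom nj$ and $n\binom nj$. Stirling's formula then gives the exponent, since
$$\int_0^{1/2}\big(-x\log x-(1-x)\log(1-x)-\log2\big)\,dx=\tfrac14\log\tfrac e4.$$

By (i) and (9), $\mathbb EN_n=\mathbb E|W_n|$ and
$$\operatorname{Var}N_n=4\sum_lp_l(1-p_l)=\mathbb E\big||W_n|-|W_n'|\big|,$$
where $W_n'$ is an independent copy of $W_n$. Divided by $\sqrt n$, these tend to $\sqrt{2/\pi}$ and $(4-2\sqrt2)/\sqrt\pi$. The variance tends to infinity and the summands are bounded, so Lindeberg's theorem applies. ∎

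For $n=2,3,4,5,6$ the SDC probabilities are $\frac12,\ \frac14,\ \frac5{64},\ \frac3{128},\ \frac{77}{16384}$.

The *correlation functions* $\mathcal R_{r,r'}$ are the symmetric functions defined by
$$\mathcal G(1+\alpha,1+\beta)=\sum_{r,r'\ge0}\frac1{r!\,r'!}\int\mathcal R_{r,r'}\ \alpha^{\otimes r}\otimes\beta^{\otimes r'}.$$
To express them, put
$$D_n(x)=\frac1\pi\sum_{l\in\Lambda}\frac{\sin lx}{h_l},\qquad S_n(x)=\frac{n\bmod2}{2\pi}+\frac1\pi\sum_{l\in\Lambda}p_l\cos lx,$$
$$J_n(x)=\frac1\pi\sum_{l\in\Lambda}p_l^2h_l\sin lx-\frac{\varepsilon(x)}{2\pi}.$$
Attach to a phase $\theta$ the two labels $\theta,\hat\theta$, and to a point $\omega$ the two labels $\omega,\bar\omega$. Define a skew-symmetric kernel on labels by
$$\mathsf K(x,y)=D_n(y-x),\qquad\mathsf K(x,\hat y)=S_n(y-x),\qquad\mathsf K(\hat x,\hat y)=J_n(y-x).$$

**Theorem 4.** *For two independent GUE matrices of any order $n$,*
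$$\mathcal R_{r,r'}(\theta_1,\dots,\theta_r;\omega_1,\dots,\omega_{r'})=\prod_{j=1}^{r'}4i\,w(2\tau_j)\ \operatorname{Pf}\mathsf K,\tag{11}$$
*where $\mathsf K$ is evaluated on the list $\theta_1,\hat\theta_1,\dots,\theta_r,\hat\theta_r,\omega_1,\bar\omega_1,\dots,\omega_{r'},\bar\omega_{r'}$.*

*Proof.* Let $\langle Y\rangle=[Ye^{Q(1,1)}]/[e^{Q(1,1)}]$. By (10), the nonzero pairings of generators are, up to order,
$$\langle\xi_{-l}\xi_l\rangle=(4\pi^2ih_l)^{-1},\qquad\langle\xi_0\xi_*\rangle=(2\pi)^{-1}\quad(n\text{ odd}).$$
By Wick's rule, the average of a product of linear elements is the Pfaffian of their pairings. Put
$$\hat\psi(\theta)=\int\varepsilon(\theta'-\theta)\psi(\theta')\,d\theta'+\xi_*=2\pi i\sum_{l\in\Lambda}p_lh_l\big(e^{il\theta}\xi_l-e^{-il\theta}\xi_{-l}\big)+\xi_*.$$
Then $\mathcal G(1+\alpha,1+\beta)$ is the average of the exponential of
$$\int\alpha\,\psi\hat\psi+\frac12\iint\alpha(\theta)\alpha(\theta')\,\varepsilon(\theta'-\theta)\,\psi(\theta)\psi(\theta')+8\pi i\int\beta\,w(2\tau)\,\psi(\omega)\psi(\bar\omega).$$

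Expand the exponential. In $\mathcal R_{r,r'}$, each $\theta_j$ either contributes $\psi(\theta_j)\hat\psi(\theta_j)$, or is matched with another phase $\theta_{j'}$, and then the two contribute $\varepsilon(\theta_{j'}-\theta_j)\psi(\theta_j)\psi(\theta_{j'})$. In Wick's rule, the sum over these matchings amounts to subtracting $\varepsilon(y-x)$ from each pairing $\langle\hat\psi(x)\hat\psi(y)\rangle$. Direct computation gives
$$\langle\psi(x)\psi(y)\rangle=\frac{D_n(y-x)}{2\pi},\qquad\langle\psi(x)\hat\psi(y)\rangle=S_n(y-x),$$
$$\langle\hat\psi(x)\hat\psi(y)\rangle-\varepsilon(y-x)=2\pi J_n(y-x).$$
Multiplying $\psi$ by $\sqrt{2\pi}$ and dividing $\hat\psi$ by $\sqrt{2\pi}$ yields (11). ∎

We next magnify the spectrum near a real point. The law of $G$ is invariant under $G\mapsto e^{it}G$, so it is enough to consider $\mu=0$. Put $p(t)=\operatorname{erfc}(t/\sqrt2)$ and
$$D(x)=\frac1{2\pi}\int_0^\infty e^{-t^2/2}\sin xt\,dt,\qquad S(x)=\frac1{2\pi}\int_0^\infty p(t)\cos xt\,dt,$$
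$$J_{\epsilon\epsilon'}(x)=\frac1{2\pi}\int_0^\infty e^{t^2/2}p(t)^2\sin xt\,dt-\mathbf 1_{\epsilon\ne\epsilon'}\,\frac{\operatorname{sgn}x}{\sqrt{2\pi}}\,e^{x^2/2}p(|x|).$$

**Theorem 5.** *For two independent GUE matrices, consider the points $\sqrt n\arctan\mu$, where $\mu$ runs over the roots of $\det(A+\mu B)$ in the closed upper half-plane. Mark each real point with its sign $\epsilon$. As $n\to\infty$, this point process converges in law on bounded sets. The correlation functions of the limit are given by (11), with $D,S,J_{\epsilon\epsilon'}$ in place of $D_n,S_n,J_n$ and with $w(u)=(2\pi)^{-1/2}e^{-u^2/2}$.*

*Proof.* A real point $x$ of sign $\epsilon$ has phase $\epsilon\pi/2+x/\sqrt n$. A non-real point $z$ has $\omega=\pi/2+z/\sqrt n$. For each point of sign $-$, multiply its two rows and columns in $\mathsf K$ by $(-1)^{n-1}$. This leaves the Pfaffian unchanged and removes the shifts by $\pi$ from the trigonometric sums.

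If $l/\sqrt n\to t$, then $h_l\to e^{t^2/2}$ and $p_l\to p(t)$. The inequality $(\log\Gamma)''(x)\ge1/x$ gives $h_l^{-1}\le e^{-l^2/(2n+2)}$. Since $p_lh_l\le1$, the same bound holds for $p_l$ and $p_l^2h_l$. The three sums, divided by $\sqrt n$, are therefore dominated Riemann sums of mesh $2/\sqrt n$. They converge to the three integrals above, locally uniformly for complex arguments.

We also have $w_n(u/\sqrt n)/\sqrt n\to(2\pi)^{-1/2}e^{-u^2/2}$. For equal signs, the remaining term of $J_n/\sqrt n$ tends to $0$. For opposite signs it is
$$\frac{\kappa_n(\pi+x/\sqrt n)}{2\pi\sqrt n}\ \longrightarrow\ -\frac1{2\pi}\int_{\mathbb R}\frac{2x}{x^2+u^2}\,\frac{e^{-u^2/2}}{\sqrt{2\pi}}\,du=-\frac{\operatorname{sgn}x}{\sqrt{2\pi}}\,e^{x^2/2}p(|x|),$$
and it is uniformly bounded by Lemma 2(ii).

So the rescaled correlation functions converge almost everywhere. By Hadamard's inequality, those of total order $r$ are at most $M^rr^{r/2}$ on a fixed bounded set. The series for the generating functions thus converge by domination, and convergence in law follows. ∎

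In the limit, the real points of each sign have density $S(0)=1/(\pi\sqrt{2\pi})$. The non-real points at height $y$ have density $\pi^{-1}\operatorname{erf}(\sqrt2\,y)$. The pair correlation of two real points at distance $x$ is $S(0)^2-S(x)^2-D(x)J_{\epsilon\epsilon'}(x)$. As $x\to0$ it is asymptotic to
$$\frac1{4\pi^2}\Big(1-\frac8{3\pi}\Big)x^2\quad(\epsilon=\epsilon'),\qquad\qquad(2\pi)^{-3/2}|x|\quad(\epsilon\ne\epsilon').$$

We return to $I_\succeq(A,B)$ and problem (1). Let $\operatorname{sig}$ denote the number of positive eigenvalues minus the number of negative ones. For $0\le t\le\pi$ put $P_n(t)=\mathcal G(1_{[0,t]},0)$, which is a ratio of Pfaffians by Lemma 8.

**Corollary 1.** *Let $A,B$ be independent GUE matrices.*

(i) *For real $\mu_1,\dots,\mu_r$ and nonzero complex $z_1,\dots,z_r$,*
$$\mathbb E\prod_jz_j^{\operatorname{sig}(A+\mu_jB)}=\mathcal G(\alpha,1),\qquad\alpha(\theta)=\prod_jz_j^{\operatorname{sgn}(\cos\theta+\mu_j\sin\theta)}.$$

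(ii) *For $\mu_1\le\mu_2$,*
$$\mathbb P\big([\mu_1,\mu_2]\subset I_\succeq(A,B)\big)=P_n(\pi-\arctan\mu_2+\arctan\mu_1).$$
*Moreover $\mathbb P(I_\succeq(A,B)\ne\emptyset)=P_n(\pi)+\pi P_n'(\pi)$, where $P_n'(\pi)$ is the left derivative.*

(iii) *For fixed $a,b\in\mathbb C^n$ and $c<0$, problem (1) is bounded below with probability $P_n(\pi)+\frac\pi2P_n'(\pi)$.*

*Proof.* Part (i) follows from (2). By (2) again, the set
$$\mathcal I=\{t\in\mathbb T:\ A\cos t+B\sin t\succeq0\}$$
is empty if $k\ge1$, and equals $\bigcap_j[\theta_j-\frac\pi2,\theta_j+\frac\pi2]$ if $k=0$. With rotation invariance, this gives the first formula in (ii).

Almost surely $\mathcal I$ is empty or is an arc of length $\ell\in(0,\pi]$; put $\ell=0$ in the empty case. Its law is rotation invariant, so $P_n(\pi-t)=\mathbb E(\ell-t)_+/2\pi$. Hence $\mathcal I$ meets a fixed arc of length $t\le\pi$ with probability
$$\frac{\mathbb E\ell+t\,\mathbb P(\ell>0)}{2\pi}=P_n(\pi)+tP_n'(\pi).$$
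Taking $t=\pi$ completes (ii).

Since $c<0$, the point $0$ is strictly feasible in (1). By the S-lemma [22], boundedness implies that $A+\mu B\succeq0$ for some $\mu\ge0$. Conversely, on this event there is almost surely a $\mu\ge0$ with $A+\mu B\succ0$, and then (1) is bounded below. Taking $t=\pi/2$ proves (iii). ∎

## 4. Conclusion and remarks

We computed the joint law of the eigenvalues and signs of a Hermitian pencil in two Gaussian models: two independent GUE matrices, and one GUE matrix with a fixed signature matrix. In the first model we also found the law of the number of real eigenvalues, all correlation functions, and their limit at the real axis.

For this model, each case in the classification of [18] now has an exact probability. The pair is SDC with probability $\prod_{l\in\Lambda}p_l$. The set $I_\succeq(A,B)$ is nonempty with probability $P_n(\pi)+\pi P_n'(\pi)$, and the difference of these two numbers is the probability that the pair is SDC while the set is empty. A singleton has probability zero.

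Three matters are not settled here.

- The proof does not cover pencils of two real symmetric Gaussian matrices. Both the deflation in Lemma 3 and the unitary integral in Lemma 4 use the complex Hermitian structure.
- For a fixed signature matrix we proved the joint density, but no local limit.
- We did not prove that the limit in Theorem 5 holds for non-Gaussian entries. The numerical results of [24] suggest that it should.

## References

[1] D. Amelunxen, P. Bürgisser, Intrinsic volumes of symmetric cones and applications in convex programming, Math. Program. 149 (2015) 105–130.

[2] J.-M. Azaïs, M. Wschebor, Level Sets and Extrema of Random Processes and Fields, Wiley, 2009.

[3] J.-M. Bismut, Hypoelliptic Laplacian and Orbital Integrals, Princeton University Press, 2011.

[4] A. Borodin, C. D. Sinclair, The Ginibre ensemble of real random matrices and its scaling limits, Comm. Math. Phys. 291 (2009) 177–224.

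[5] P. Breiding, K. Kozhasov, A. Lerario, Random spectrahedra, SIAM J. Optim. 29 (2019) 2608–2624.

[6] N. G. de Bruijn, On some multiple integrals involving determinants, J. Indian Math. Soc. 19 (1955) 133–151.

[7] A. Edelman, E. Kostlan, M. Shub, How many eigenvalues of a random matrix are real?, J. Amer. Math. Soc. 7 (1994) 247–267.

[8] J. Feinberg, R. Riser, Pseudo-hermitian random matrix models: general formalism, Nuclear Phys. B 975 (2022) 115678.

[9] P. J. Forrester, A. Mays, Pfaffian point process for the Gaussian real generalised eigenvalue problem, Probab. Theory Related Fields 154 (2012) 1–47.

[10] Harish-Chandra, Differential operators on a semisimple Lie algebra, Amer. J. Math. 79 (1957) 87–120.

[11] C. Itzykson, J.-B. Zuber, The planar approximation. II, J. Math. Phys. 21 (1980) 411–421.

[12] M. Kontsevich, Intersection theory on the moduli space of curves and the matrix Airy function, Comm. Math. Phys. 147 (1992) 1–23.

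[13] M. Krishnapur, From random matrices to random analytic functions, Ann. Probab. 37 (2009) 314–346.

[14] P. Lancaster, L. Rodman, Canonical forms for Hermitian matrix pairs under strict equivalence and congruence, SIAM Rev. 47 (2005) 407–443.

[15] B. Liu, Hypoelliptic Laplacian and twisted trace formula, Ann. Inst. Fourier 73 (2023).

[16] J. J. Moré, Generalizations of the trust region problem, Optim. Methods Softw. 2 (1993) 189–209.

[17] E. Nelson, Analytic vectors, Ann. of Math. 70 (1959) 572–615.

[18] T. N. Nguyen, V.-B. Nguyen, Positive semidefinite interval of matrix pencil and its applications for the generalized trust region subproblems, arXiv preprint, February 2023.

[19] E. M. Rains, Correlation functions for symmetrized increasing subsequences, arXiv:math/0006097.

[20] D. Renard, Intégrales orbitales tordues sur les groupes de Lie réductifs réels, J. Funct. Anal. 145 (1997) 374–454.

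[21] I. Schur, Über die Darstellung der symmetrischen und der alternierenden Gruppe durch gebrochene lineare Substitutionen, J. Reine Angew. Math. 139 (1911) 155–250.

[22] I. Pólik, T. Terlaky, A survey of the S-lemma, SIAM Rev. 49 (2007) 371–418.

[23] V. S. Varadarajan, Harmonic Analysis on Real Reductive Groups, Lecture Notes in Math. 576, Springer, 1977.

[24] Z. Xiao, K. Kawabata, X. Luo, T. Ohtsuki, R. Shindou, Level statistics of real eigenvalues in non-Hermitian systems, Phys. Rev. Research 4 (2022) 043196.
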